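# Solution Functions of Parametric Markov Automata under Time-bounded Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution function of a parametric Markov automaton (pMA) maps each parameter valuation to the optimal time-bounded reachability probability. We ask which functions arise in this way. We consider non-zeno pMA with rational coefficients and time bounds, on a rational box of graph-preserving valuations.

The answer is a ring of functions, generated from polynomials by repeatedly taking simple zeros of exponential polynomials. I) Every member of this ring with values in $(0,1)$ is exactly a solution function on the whole box. Examples on $[\frac14,\frac34]$ are $\sqrt x$, $\ln(1+x)$, $x^x$ and Lambert's $W$. II) Every solution function belongs to this ring locally, on a dense open set of valuations.

Without parameters the two statements match exactly: the optimal probabilities are the points in $[0,1]$ of a real closed field that is closed under $\exp$, $\ln$ and $\sin$. Comparing such a probability with $\frac12$ is at least as hard as recognizing zero among elementary constants.

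## 1 Introduction

Markov automata (MA) [2] combine exponential delays with instantaneous choices. Van de Glind, Volk and Willemse [1] recently allowed their rates and probabilities to depend on parameters. Their synthesis algorithm approximates the sublevel sets of the *solution function*

$$v\longmapsto \mathit{Pmax}[\mathcal M[v],\diamond^{\le t}G].$$

They prove that this function is continuous. We ask which functions it can be.

In discrete time, solution functions are piecewise rational. In continuous time one expects exponentials as well. However, an optimal scheduler changes its decisions at instants that depend on the parameters, and these instants solve transcendental equations. We show that they can be programmed. For example, one finite pMA with rational coefficients reaches its goal within one time unit with maximal probability exactly $x^x$, for every $x\in[\frac14,\frac34]$. An MA without parameters can have maximal probability exactly $1/\pi$, or exactly $1/\sqrt2$.

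Two obstacles arise. First, the value of an MA is an increasing convex function of the values of its components, so no gadget subtracts or multiplies arbitrary inputs. We therefore extend whole rings of computed functions at once. Second, a gadget produces only a small perturbation of a transcendental offset, and an MA cannot amplify it. We therefore show that each function is a polynomial plus a remainder that can be produced with arbitrarily little probability mass.

*Related work.* Mossel and Peres [6] proved that finite automata with a coin of unknown bias simulate exactly the rational functions over $\mathbb Q$ from $(0,1)$ to $(0,1)$. Solution functions of parametric MDPs are studied in [7]. Lehrer, Solan and Solan [8] characterize the value of an MDP as a function of the discount factor. O'Cinneide [9] characterizes the absorption-time distributions of CTMCs.

For a CTMC with rational data, the Lindemann–Weierstrass argument of Aziz et al. [10] shows that a time-bounded reachability probability is rational or transcendental. It also makes threshold comparisons decidable.

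The closest work is by Majumdar, Salamati and Soudjani [5]. They decide time-bounded reachability for continuous-time MDPs under Schanuel's conjecture, using the fact that switching times are zeros of exponential polynomials. They also encode such a zero as a switch, which reduces the bounded continuous Skolem problem to the existence of a stationary optimal scheduler. Our necessity proof is a parametric version of their analysis. Our construction starts from their encoding and shows how to recover exact values from a switch and use them in later switches. Signed quantities are represented by pairs of states, as in [11].

*Contributions.* We determine the solution functions of pMA with rational data, locally on a dense open set. Without parameters, we determine the set of optimal probabilities exactly. We also reduce zero recognition for elementary constants to the threshold problem itself.

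*Outline.* Section 2 fixes the model, and Section 3 states the main theorem. Section 4 develops the model constructions. Sections 5 and 6 prove the two directions of the theorem, and Section 7 draws consequences. Two technical proofs are in the appendices.

## 2 Preliminaries

A *box* $\mathcal R$ is a product of $d\ge0$ nondegenerate compact intervals with rational endpoints. For $d=0$ it is a point. We write $\mathbb Q[v]$ for the rational polynomials in the parameters and $\|f\|$ for the supremum norm on $\mathcal R$. For a vector or matrix of functions, $\|\cdot\|$ is the largest absolute row sum over $\mathcal R$.

**Definition 1 (pMA [1]).** A pMA has finitely many states, one of them initial. A *Markovian* state $s$ has rates $R(s,s')$ with sum $\lambda(s)$. A *probabilistic* state $s$ has finitely many actions $\alpha$, each with a distribution $P(s,\alpha,\cdot)$, and is left instantly. All rates and probabilities lie in $\mathbb Q[v]$.

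As in [1], we assume that all valuations in $\mathcal R$ are well-defined and graph-preserving. We also assume that the pMA is non-zeno: under every choice of actions, the probabilistic states are left almost surely. Time bounds are rational and goal states are absorbing.

*Profiles.* The *profile* $W_s(\tau,v)$ of a state $s$ is the maximal probability of reaching $G$ from $s$ within time $\tau$. We usually omit $v$. Goal states have profile $1$. For the other probabilistic and Markovian states, respectively, the optimality equations [3] are

$$W_s(\tau)=\max_\alpha\sum_{s'}P(s,\alpha,s')W_{s'}(\tau),\qquad
W_s(\tau)=\int_0^\tau e^{-\lambda(s)u}\sum_{s'}R(s,s')W_{s'}(\tau-u)\,du. \tag{1}$$

*Polynomial coins.* The following construction is standard; compare [6].

**Lemma 1.** If $P\in\mathbb Q[v]$ and $0<P<1$ on $\mathcal R$, then an acyclic, graph-preserving network of probabilistic states with affine probabilities simulates a coin of bias $P$.

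*Proof.* Enlarge $\mathcal R$ slightly on all sides, keeping $0<P<1$, and rescale the larger box to $[0,1]^d$. In the Bernstein basis of sufficiently high degree $n$, all coefficients of $P$ lie in $(0,1)$. For each rescaled coordinate, toss a coin of that bias $n$ times. Then toss a coin whose bias is the coefficient indexed by the numbers of heads. ∎

A rate that is a positive polynomial can thus be simulated by a larger constant rate, followed by a coin that may return to the source state.

## 3 Switching functions

Let $\mathcal V$ be a $\mathbb Q[v]$-module of continuous functions on $\mathcal R$. A *term* over $\mathcal V$ is a function

$$(z,v)\longmapsto\big(e^{zM(v)}a(v)\big)_1,$$

where $M$ is a square matrix over $\mathbb Q[v]$, $a$ is a vector over $\mathcal V$, and the subscript selects the first entry. An *exponential polynomial* is a finite sum of terms. Examples over $\mathbb Q[v]$ are $z$, $e^z$ and $\sin z$.

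Primes denote derivatives in $z$. Exponential polynomials are closed under differentiation. If $\mathcal V$ is a ring, they are closed under products, since the product of two terms has matrix $M_1\otimes\mathrm{Id}+\mathrm{Id}\otimes M_2$ and vector $a_1\otimes a_2$.

A *root* of $E$ is a continuous function $b:\mathcal R\to(0,\infty)$ such that $E(b(v),v)=0$ and $E'(b(v),v)\ne0$ for all $v$. We write $H(b)$ for the function $v\mapsto H(b(v),v)$.

**Definition 2 (Switching functions).** $\mathcal E(\mathcal R)$ is the smallest ring of functions on $\mathcal R$ that contains $\mathbb Q[v]$ and satisfies the following rule. If $E$ and $H$ are exponential polynomials over the ring and $b$ is a root of $E$, then $H(b)$ belongs to the ring.

**Lemma 2.** If $f\in\mathcal E(\mathcal R)$, then $e^f$, $\sin f$ and $\arctan f$ lie in $\mathcal E(\mathcal R)$. So does $1/f$ if $f$ has no zero, and so does $\ln f$ if $f>0$.

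*Proof.* For an integer $n>0$, the rule applied to $z-n$ puts the entries of $e^{-nM}a$ in the ring. Hence $E(z-n)$ and $H(z-n)$ are again exponential polynomials over the ring, and the requirement $b>0$ can be dropped. Now take $E$ to be $z-f$, $\ \sin z-f\cos z$, $\ fz-1$ and $e^z-f$. ∎

Implicit functions are covered too. For instance, Lambert's $W$ on a positive interval is the root of $ze^z-x$.

*Problem statement.* Given $f:\mathcal R\to(0,1)$, we ask whether some pMA has solution function exactly $f$. Our main result is the following.

**Theorem 1.** Under the assumptions of Section 2, both statements below hold for $\mathit{Pmax}$ and for $\mathit{Pmin}$.

**(a)** Every $f\in\mathcal E(\mathcal R)$ with $0<f<1$ is the solution function on $\mathcal R$ of a pMA with time bound $1$. This pMA has constant rates, affine probabilities and no cycle of probabilistic states.

**(b)** If $f$ is a solution function on $\mathcal R$, then every box in $\mathcal R$ contains a box $\mathcal R'$ with $f|_{\mathcal R'}\in\mathcal E(\mathcal R')$.

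Passing to smaller boxes in (b) is necessary, since switching functions are analytic while a choice between two coins gives $\max(x,1-x)$. The automata in (a) may toss the same parametric coin several times in zero time. They therefore need not satisfy the extra condition that [1] imposes for parameter lifting.

## 4 Model constructions

Profiles are increasing and nonnegative. To compute with signed functions, we consider deviations from the fixed baseline

$$B(\tau)=\tfrac12-\tfrac14e^{-3\tau}.$$

### 4.1 Signals

**Definition 3 (Signal).** Fix an integer horizon $T$. A function $X$ on $[0,T]\times\mathcal R$ is a *signal* if $B+e^{-4\tau}X$ is the restriction of a profile of a pMA of the form in Theorem 1(a).

Write $(D*X)(\tau)=\int_0^\tau D(u)X(\tau-u)\,du$, and let $IX=1*X$ be the integral of $X$.

**Lemma 3.**

1. Rational constants in $[-\frac18,\frac18]$ are signals.
2. If $X_1,X_2$ are signals, so are $\max(X_1,X_2)$ and $PX_1+(1-P)X_2$, for any $P\in\mathbb Q[v]$ with $0<P<1$.
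3. Consider a finite CTMC with a fixed initial state, whose nonzero rates are positive polynomials on $\mathcal R$. Let $D_i(\tau)$ be the probability of being in state $i$ at time $\tau$. If all $X_i$ are signals, so is $\sum_iD_i*X_i$.

*Proof.* For the zero signal, go to the goal at once with probability $\frac14$, go there after a delay of rate $3$ with probability $\frac14$, and otherwise go to a sink. Item 2 follows from (1) and Lemma 1.

For item 3, go to the goal and to the sink with probability $\frac14$ each, and otherwise start the chain. Give each chain state $i$ three additional exits: rate $1$ to the goal, rate $1$ to the sink, and rate $2$ to the automaton for $X_i$. By (1), the resulting profile is

$$\tfrac14+\int_0^\tau e^{-4u}\big(\tfrac12+B(\tau-u)\big)\,du+e^{-4\tau}\sum_iD_i*X_i .$$

The first two summands add up to $B(\tau)$.

For a constant $c$, use this construction with a one-state chain and the zero signal. Change the initial probabilities of goal and sink to $\frac14+c$ and $\frac14-c$, and the rates to them to $1-8c$ and $1+8c$. The profile changes by $c-c(1-e^{-4\tau})=ce^{-4\tau}$. ∎

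The *mass* of a function measures how much probability is needed to produce it:

$$\mu(X)=\mu_T(X)=\inf\{\delta\in\mathbb Q_{>0}: X/\delta\text{ is a signal}\}.$$

It may be infinite, and $\mu(-X)$ may differ from $\mu(X)$. Since signals can be mixed with zero, $X/\delta$ is a signal for every rational $\delta>\mu(X)$. For $P\in\mathbb Q[v]$, Lemma 3 gives

$$\begin{gathered}
\mu(X_1+X_2)\le\mu(X_1)+\mu(X_2),\qquad \mu(P)\le8\|P\|,\qquad \mu(PX)\le\|P\|\mu(X)\ \text{ if }P>0,\\
\mu(\max(X,0))\le\mu(X),\qquad \mu(IX)\le\mu(X),\qquad \mu\Big(\sum_iD_i*X_i\Big)\le\max_i\mu(X_i).
\end{gathered}\tag{2}$$

We also have, for integers $s,n\ge0$,

$$|X|\le e^{4T}\mu(X),\qquad \mu\big(\pm(\tau-s)^n/n!\big)\le8e^s. \tag{3}$$

The first bound holds because profiles lie in $[0,1]$. The second follows from $(\tau-s)^n/n!=\sum_{i\le n}I^{n-i}\big((-s)^i/i!\big)$.

### 4.2 Signed linear dynamics

Call a matrix $M$ *damped* if $M_{ii}+\sum_{j\ne i}|M_{ij}|<0$ on $\mathcal R$ for all $i$.

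**Lemma 4.** For damped $M$ there is a chain as in Lemma 3 such that, for every vector $a$,

$$(e^{zM}a)_1=\sum_iD_i(z)c_i,$$

where each $c_i$ is zero or, up to sign, an entry of $a$.

*Proof.* For $i\ne j$ choose polynomials $Q_{ij}>|M_{ij}|$ with $M_{ii}+\sum_{j\ne i}Q_{ij}<0$. The chain has states $(i,\sigma)$ with $\sigma=\pm1$, and one absorbing state. It starts in $(1,+1)$. From $(i,\sigma)$ it moves to $(j,\pm\sigma)$ at rate $(Q_{ij}\pm M_{ij})/2$, and it is absorbed at rate $-M_{ii}-\sum_{j\ne i}Q_{ij}$.

Consider the function that equals $\sigma a_i$ on $(i,\sigma)$ and $0$ on the absorbing state. The generator maps it to the corresponding function for $Ma$. Exponentiating proves the claim. ∎

## 5 Realizing switching functions

### 5.1 Available functions

We store a function of the parameters as the slope of a ramp $\rho_t(\tau)=\max(\tau-t,0)$. The ramp vanishes up to time $t$, so it carries no trace of the computation that produced its slope.

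**Definition 4 (Availability).** Let $s\ge0$ be an integer. A continuous function $f$ on $\mathcal R$ is *available from $s$* if, for all integers $T>t\ge s$, all $\varepsilon>0$ and each choice of sign, there is $P\in\mathbb Q[v]$ with

$$\mu_T\big((\pm f-P)\rho_t\big)<\varepsilon .$$

These functions form sets $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$, with union $\mathcal A$.

**Lemma 5.** $\mathcal A_s$ is a $\mathbb Q[v]$-module containing $\mathbb Q[v]$. If $f\in\mathcal A_s$ is positive and $T>t\ge s$, then $\mu_T(f\rho_t)\le8e^t\|f\|$.

*Proof.* The first claim follows from (2), since each polynomial is a difference of positive ones. For the second, take $P$ with $\mu((f-P)\rho_t)<\varepsilon$. Evaluating (3) at $\tau=t+1$ gives $\|f-P\|\le e^{4T}\varepsilon$, so $P>0$ for small $\varepsilon$. By (2) and (3), $\mu(f\rho_t)\le\varepsilon+8e^t\|P\|$. Let $\varepsilon\to0$. ∎

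Thus a small positive available function is cheap to produce, however complicated its definition is.

Call an exponential polynomial *stable* if it is a polynomial in $z$ plus terms with damped matrices. Call it *slow* if these matrices also satisfy $\|M\|<1$. Both classes are closed under differentiation. They are also closed under multiplication by $z$, because $z$ is a term with a nilpotent matrix of arbitrarily small norm. Over a ring, the stable exponential polynomials form a ring.

For slow $Y$ put

$$\|Y\|_1=\sum_{n\ge0}\|Y^{(n)}(0)\|<\infty .$$

Then $\|Y'\|_1\le\|Y\|_1\le\|zY\|_1=\sum_n(n+1)\|Y^{(n)}(0)\|$, and $|Y(z)|\le e^{|z|}\|Y\|_1$.

**Lemma 6.** Let $Y$ be slow over $\mathcal A_s$, let $T>s+1$, and let $\delta>\|Y\|_1$ be rational. There is a function $X$ with $\mu_T(X)=O(\delta)$ and $X(\tau)=Y(\tau-s)$ on $[s+1,T]$. The implied constant depends only on $T$.

The proof is in Appendix A.

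### 5.2 Reading a value at a switch

Call $C$ *flat at $b$* if $C'(b)=C''(b)=0$. In this case $(z-t)C(z)$ has vanishing second derivative at $b$, and its tangent there is $(z-t)C(b)$. A switch at $b$ can extract this tangent, which is a ramp of slope $C(b)$. In the next lemma, the auxiliary function $F_j$ forces the switch to occur at the right time.

**Lemma 7.** Let $h\ge2$ be an integer and $f$ a continuous function. For all large $j$, let $C_j,F_j$ be slow over $\mathcal A_s$ and let $b_j:\mathcal R\to[h-1,h+1]$ be continuous. Suppose that

1. $C_j$ and $F_j$ are flat at $b_j$, and $F_j(b_j)=0$;
2. $\|zC_j\|_1\to0$ and $\|F_j-(z-h)^3/6\|_1\to0$;
3. $f-C_j(b_j)\in\mathcal A_s$.

Then $f\in\mathcal A_{s+h+2}$.

The proof is in Appendix B. We obtain flat functions from the following identity. If $g'=E'g_1$ and $g_1'=E'g_2$, then

$$C=g-Eg_1+\tfrac12E^2g_2\qquad\text{satisfies}\qquad C'=\tfrac12E^2g_2'. \tag{4}$$

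At a zero $b$ of $E$, this $C$ is flat and has value $g(b)$.

**Lemma 8.** Let $N$ be damped, $a$ a vector over $\mathcal A_s$, and $h\ge\max(2,2\|N\|)$ an integer. Then all entries of $e^Na$ lie in $\mathcal A_{s+h+2}$.

*Proof.* By permuting indices, it suffices to treat the first entry $f$. Put $M=N/h$. The Taylor tail

$$g(z)=\sum_{n\ge j}(M^na)_1\,\frac{z^n}{n!}$$

is a damped term minus a polynomial, and it is slow over $\mathcal A_s$. Let $C_j$ be obtained from $g$ by (4) with $E=z-h$.

The derivative $C_j^{(n)}(0)$ vanishes for $n<j-2$ and is $O((n+1)^22^{-n})$, uniformly in $j$. Hence $\|zC_j\|_1\to0$. Moreover,

$$f-C_j(h)=\sum_{n<j}(N^na)_1/n!\in\mathcal A_s .$$

Apply Lemma 7 with $b_j=h$ and $F_j=(z-h)^3/6$. ∎

**Lemma 9.** Let $b$ be a root of an exponential polynomial $E$. Suppose that $C$ and $E^3$ are stable over $\mathcal A_s$ and that $C$ is flat at $b$. Then $C(b)\in\mathcal A$. If $C$ and $E^3$ are polynomials in $z$ over $\mathcal A_s$, then $C(b)\in\mathcal A_{s+4}$.

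*Proof.* We magnify a small neighbourhood of $b$. Choose $u_j,P_j\in\mathbb Q[v]$ with

$$\|u_j-(b-2/j)\|\le j^{-2},\qquad \|P_jE'(b)-1\|\le j^{-1},$$

and put

$$C_j(z)=C(u_j+z/j)-C(u_j),\qquad E_j(z)=jP_jE(u_j+z/j),\qquad F_j=E_j^3/6,\qquad b_j=j(b-u_j).$$

Then $|b_j-2|\le1/j$, and condition 1 of Lemma 7 holds.

The substitution turns a term $(e^{zM}a)_1$ of $C$ or $E^3$ into $(e^{zM/j}\,e^{u_jM}a)_1$. For large $j$ we have $u_j>0$, so the matrices $u_jM$ are damped. Their norms are bounded. By Lemma 8, there is one $s'\ge s$ such that all vectors $e^{u_jM}a$ are over $\mathcal A_{s'}$. In the polynomial case we take $s'=s$. For large $j$, the functions $C_j$ and $F_j$ are therefore slow over $\mathcal A_{s'}$. Also $C(b)-C_j(b_j)=C(u_j)\in\mathcal A_{s'}$, which is condition 3.

For condition 2, choose $L$ such that the $n$-th derivatives of $C$, $E$ and $E^3$ at all $u_j$ are bounded by $L^{n+1}$. Then

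$$\|zC_j\|_1\le\sum_{n\ge1}(n+1)L^{n+1}j^{-n}\to0,\qquad
\sum_{n\ge4}\|F_j^{(n)}(0)\|\le\|P_j\|^3\sum_{n\ge4}L^{n+1}j^{3-n}\to0 .$$

Uniformly on $\mathcal R$, we have $E_j(0)\to-2$, $E_j'(0)\to1$ and $E_j''(0),E_j'''(0)\to0$. So the derivatives of $F_j$ of order at most three at $0$ converge to those of $(z-2)^3/6$. Lemma 7 with $h=2$ gives $C(b)\in\mathcal A_{s'+4}$. ∎

### 5.3 Closing under the rule

We have only shown that $\mathcal A$ is a module. Products are obtained by enlarging subrings of it.

**Lemma 10.** $\mathcal E(\mathcal R)\subseteq\mathcal A$.

*Proof.* Let $A$ be a ring with $\mathbb Q[v]\subseteq A\subseteq\mathcal A$. Let $E,H$ be exponential polynomials over $A$, and let $b$ be a root of $E$. It suffices to find a ring inside $\mathcal A$ that contains $A$ and $H(b)$, because each switching function is built by finitely many applications of the rule.

For a large integer $\kappa$, both $\tilde E=e^{-\kappa z}E$ and $\tilde H=e^{-\kappa z}H$ are stable, and $b$ is a root of $\tilde E$. Define

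$$A_1=\{C(b): C\text{ is stable over }A\text{ and flat at }b\}.$$

Sums and products of flat functions are flat, so $A_1$ is a ring containing $A$. By Lemma 9, $A_1\subseteq\mathcal A$.

Let $U$ be stable over $A$ and put $g=U(\tilde E')^4$. Then $g'=\tilde E'g_1$, where

$$g_1=(\tilde E')^2\big(U'\tilde E'+4U\tilde E''\big).$$

Because of the squared factor, $g_1'=\tilde E'g_2$ for some stable $g_2$ over $A$. By (4), $g(b)\in A_1$. Taking $U=e^{-\kappa z}$ and $U=\tilde H$ shows that $A_1$ contains

$$q=e^{-\kappa b}\tilde E'(b)^4>0\qquad\text{and}\qquad qH(b).$$

Repeat the extension over $A_1$ with $E_1=qz-1$, whose root is $1/q$. This gives a ring $A_2$ with $A_1\subseteq A_2\subseteq\mathcal A$. The polynomial

$$z(1-E_1+E_1^2)=(1+E_1^3)/q$$

has coefficients in $A_1$, is flat at $1/q$, and has value $1/q$ there. Hence $1/q\in A_2$, and so $H(b)\in A_2$. ∎

### 5.4 Removing the baseline

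*Proof of Theorem 1(a).* At time $T$ we must cancel the baseline and the factor $e^{-4T}$. For this, $e^{4T}$ has to be available before time $T$. We first show that all powers of $e$ are available from one common time.

By Lemmas 2 and 10, there is $s$ with $e^i,fe^i\in\mathcal A_s$ for $0\le i\le3$. For any $n\ge0$, apply (4) to $g=z^n$ and $E=z-e$. The resulting polynomial $C$ has coefficients in $\mathbb Q+\mathbb Qe+\mathbb Qe^2$. Thus $C$, $fC$ and $E^3$ are polynomials over $\mathcal A_s$, and Lemma 9 gives

$$e^n,\ fe^n\in\mathcal A_{s+4}\qquad\text{for all }n\ge0. \tag{5}$$

Put $t=s+4$ and $T=t+1$. Choose a rational $\delta>0$ with $\delta<f<1-\delta$. The function $(f-\delta B(T))/(1-\delta)$ has values in $(0,1)$. Approximate it strictly from below by some $P\in\mathbb Q[v]$ with $0<P<1$, and set

$$a=e^{4T}\big(f-\delta B(T)-(1-\delta)P\big)/\delta .$$

Since $e^{4T}B(T)=\frac12e^{4T}-\frac14e^T$, we have $a\in\mathcal A_t$ by (5). For a close enough approximation, $0<a<e^{-t}/8$. Then $a\rho_t$ is a signal by Lemma 5.

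Run the automaton for this signal with probability $\delta$. Otherwise go to the goal with probability $P$, and to a sink with probability $1-P$. The value at time $T$ is

$$\delta\big(B(T)+e^{-4T}a\big)+(1-\delta)P=f .$$

Multiplying all rates by $T$ changes the time bound to $1$.

For $\mathit{Pmin}$, define signals through minimal profiles of the form $B-e^{-4\tau}X$. Lemma 3 holds unchanged, and so do all later lemmas. In the last step, approximate from above and replace $a$ by $-a$. ∎

## 6 Necessity

We use the following theorem of Miller [4]; see also [5, Theorem 5].

**Theorem 2 ([4]).** Let $\mathcal D$ be the set of generator matrices of a finite continuous-time MDP, obtained by choosing one action per state. Suppose $V'=\max_{Q\in\mathcal D}QV$ on $[0,t]$, where the maximum is taken row by row. Then $[0,t]$ splits into finitely many intervals, on each of which a single $Q$ attains the maximum in every row. The same holds for the minimum.

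*Proof of Theorem 1(b).* We treat $\mathit{Pmax}$; the proof for $\mathit{Pmin}$ is the same.

Eliminate the probabilistic states by letting each Markovian state choose a memoryless rule for them. By (1), the vector $V$ of profiles of Markovian states solves an equation as in Theorem 2, with $V(0)$ the indicator of $G$. By non-zenoness, the exit probabilities of the probabilistic part are rational functions whose denominators do not vanish on $\mathcal R$. In particular, $f$ is continuous. Multiply all generators by a common positive denominator $q$, and divide the time bound by $q$. The generators are now polynomial, and the time bound $t/q$ lies in $\mathcal E(\mathcal R)$.

Fix $v_0\in\mathcal R$. Call a real number *represented* if it equals $g(v_0)$ for some $g\in\mathcal E(\mathcal R')$ and some box $\mathcal R'$ with $v_0\in\mathcal R'\subseteq\mathcal R$. We show that $f(v_0)$ is represented, shrinking one common box as we go.

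Start with $\tau_0=0$, and suppose that $\tau_i$ and the entries of $V(\tau_i)$ are represented. Let $Q$ be the matrix that Theorem 2 provides just after $\tau_i$ at the valuation $v_0$. Let $\tau_{i+1}$ be the last time, at most the time bound, up to which $Q$ stays optimal. Each such step reaches the end of an interval of Theorem 2, so there are finitely many steps. Put $b=\tau_{i+1}-\tau_i>0$.

If $\tau_{i+1}$ is the time bound, then $b$ is the zero of $z-(t/q-\tau_i)$. Otherwise, consider the entries of

$$(\hat Q-Q)\,e^{zQ}\,V(\tau_i),\qquad \hat Q\in\mathcal D .$$

They are nonpositive on $[0,b]$. One of them vanishes at $b$ without vanishing identically. Indeed, if this were not so, $e^{zQ}V(\tau_i)$ would solve the optimality equation beyond $b$, and by uniqueness $Q$ would stay optimal. Some derivative of this entry, possibly of order zero, has a simple zero at $b$.

In both cases, the implicit function theorem extends $b$ to a root on a smaller box around $v_0$. By Definition 2, $\tau_{i+1}$ and $V(\tau_{i+1})=e^{bQ}V(\tau_i)$ are represented. Finally, $f(v_0)$ is an average of the entries of the last vector, with weights given by rational functions. So it is represented too.

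Each ring $\mathcal E(\mathcal R')$ is countable. To see this, note that a root is determined by its value at one point, and that simple zeros are isolated. Hence $\mathcal R$ is covered by countably many closed sets $\{v\in\mathcal R':f(v)=g(v)\}$ with $g\in\mathcal E(\mathcal R')$. By Baire's theorem, every box in $\mathcal R$ has a sub-box contained in one of these sets. ∎

## 7 Consequences

*Optimal probabilities.* Write $\mathcal E_0\subset\mathbb R$ for the ring of Definition 2 when $d=0$.

**Corollary 1.** The maximal time-bounded reachability probabilities of non-zeno MA with rational data are exactly the elements of $\mathcal E_0\cap[0,1]$. The same is true of the minimal probabilities. The set $\mathcal E_0$ is a real closed field, closed under $\exp$, $\sin$, $\arctan$ and logarithms of positive elements.

*Proof.* Apply Theorem 1 and Lemma 2; the values $0$ and $1$ are trivial. The field is real closed because every real zero of a nonzero polynomial is a simple zero of the polynomial or of one of its derivatives. ∎

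For example, if $p<q$ are optimal probabilities, then so are $q-p$, $p/q$ and $\sqrt p$. Every algebraic number in $[0,1]$ occurs, whereas no irrational algebraic number occurs for a CTMC with rational data [10].

*Exact verification.* An *elementary constant* is an expression built from rationals by arithmetic, $\exp$, $\ln$, $\sin$ and $\arctan$, with all subexpressions defined over the reals. Whether it equals zero is decidable under Schanuel's conjecture [12]. We know of no unconditional algorithm.

**Corollary 2.** From an elementary constant $c$ one can compute an MA with rational data such that $\mathit{Pmax}[\mathcal M,\diamond^{\le1}G]\ge\frac12$ if and only if $c=0$.

*Proof.* Realize $1/(2+2c^2)$ by Theorem 1(a). It remains to check that the construction is effective.

Lemmas 2 and 10 give a finite tower of rings. Each element is represented by an exponential polynomial over the previous ring, and can be evaluated to any precision. By recursion on the tower, we compute the time from which an element is available, and the polynomial and automaton that Definition 4 requires for given $t,T,\varepsilon$.

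Every choice of a rational approximation or of a large index is governed by finitely many strict inequalities between computable numbers. These numbers include the norms $\|\cdot\|_1$, whose series have explicit geometric tails. The proofs show that suitable choices exist, so a search finds them. ∎

*Parameter synthesis.* For any $g\in\mathcal E(\mathcal R)$, the function $\frac12+g/(2+2g^2)$ is a solution function. The set $\{g\le0\}$ is therefore exactly the satisfying region of the property $\mathit{Pmax}\le\frac12$ in some pMA. Theorem 1 also rules out some familiar functions.

**Corollary 3.** No solution function in the sense of Section 2 agrees with $1/\Gamma(x)$ on an interval.

*Proof.* We claim that each switching function of one variable lies, on some subinterval, in a field of meromorphic functions that contains $x$, is closed under $d/dx$, and has finite transcendence degree over $\mathbb C$.

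For one application of the rule, pass to an interval where the eigenvalues $\lambda_i$ of the matrices in $E$ and $H$ are analytic and have constant multiplicities. Adjoin $b$, the $\lambda_i$ and the $e^{\lambda_ib}$. The new field contains $H(b)$ and $E'(b)$. Differentiating $E(b)=0$ shows that it contains $db/dx$, which proves the claim.

By Theorem 1(b), a solution function thus satisfies a nontrivial algebraic differential equation on some subinterval of any interval. Hölder's theorem [13] states that $\Gamma$ satisfies no such equation. ∎

*The role of nondeterminism.* For comparison, the same constructions settle the case without choices. Only here do we allow real coefficients.

**Proposition 1.** Consider pMA with real coefficients, one action per probabilistic state, and no cycle of probabilistic states. A function $f:\mathcal R\to(0,1)$ is the solution function of such a pMA if and only if it is a finite sum of functions $(e^Na)_1$, where $N$ and $a$ have real polynomial entries.

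*Proof.* Eliminating the probabilistic states gives a CTMC with polynomial generator and initial distribution. This proves necessity.

For sufficiency, note that Section 4 also holds over the reals and uses choices only for taking maxima. Choose $\kappa$ and $T$ such that every $(N-\kappa\,\mathrm{Id})/T$ is damped and has norm below $1$. Then $e^{4T}f=Y(T)$ for some slow $Y$ over $\mathbb R[v]$.

The Taylor remainder of $Y$ is $X=I^n(Y^{(n+1)}*1)$. By Lemma 4 and (2), its mass tends to $0$ as $n\to\infty$, with no use of maxima. We obtain $f=P+e^{-4T}X(T)$ for a real polynomial $P$. Take $\delta>\mu(X)$ so small that $0<P-\delta B(T)<1-\delta$. With probability $\delta$ run the automaton for $X/\delta$, and otherwise toss a coin of bias $(P-\delta B(T))/(1-\delta)$. ∎

All these functions are entire. In particular, $\sqrt x$, $\ln(1+x)$ and $x^x$ are not among them.

## 8 Conclusion

The switches of an optimal scheduler solve exponential-polynomial equations, and we have shown that their solutions can be reused exactly. For pMA with rational data, this realizes every switching function with values in $(0,1)$. Locally on a dense open set of valuations, no other functions occur.

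*Future work.* Theorem 1 does not describe how the analytic pieces of a solution function may meet. It gives no useful bound on the size of the automata. It also leaves open whether part (a) holds when the parameters occur only in multi-affine rates.

## A Producing slow functions

*Proof of Lemma 6.* Put $y_n=Y^{(n)}(0)\in\mathcal A_s$. Take $N\ge1$ larger than the degree of the polynomial part of $Y$. For $\tau\ge s$, Taylor's formula reads

$$Y(\tau-s)=y_0+\sum_{n=1}^NI^{n-1}(y_n\rho_s)+I^{N-1}\big(Y^{(N+1)}*\rho_s\big).$$

Choose rationals $\delta_n>\|y_n\|$ with $\sum_{n\le N}\delta_n<\delta$. We produce each part up to an excess that is a rational polynomial on $[s+1,T]$.

*The constant part.* The function $(\delta_0+y_0)\rho_s+(\delta_0-y_0)\rho_{s+1}$ has mass $O(\delta_0)$ by Lemma 5. On $[s+1,T]$ it equals $y_0+\delta_0(2\tau-2s-1)$.

*The parts with $1\le n\le N$.* The function $I^{n-1}((y_n+\delta_n)\rho_s)$ has mass $O(\delta_n)$ by Lemma 5 and (2). Its excess is $\delta_n(\tau-s)^n/n!$.

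*The remainder.* Suppose $Y$ has $m$ damped terms; if $m=0$, the remainder vanishes. The derivative $Y^{(N+1)}$ is a sum of $m$ terms $(e^{zM}M^{N+1}a)_1$. Since $\|M\|<1$, we may take $N$ so large that $\|M^{N+1}a\|<\delta/m$ for each of them. By Lemma 4, each term equals $\sum_iD_ic_i$ with $c_i\in\mathcal A_s$ and $\|c_i\|<\delta/m$. The function

$$I^{N-1}\sum_iD_i*\big((c_i+\delta/m)\rho_s\big)$$

has mass $O(\delta/m)$. Because $\sum_iD_i=1$, its excess is $(\delta/m)(\tau-s)^{N+1}/(N+1)!$.

Add all these functions, and subtract the excess polynomials on the whole of $[0,T]$. By (3), the subtraction costs mass $O(\delta)$, independently of $N$. The result has mass $O(\delta)$ and equals $Y(\tau-s)$ on $[s+1,T]$. ∎

## B Extracting a tangent

*Proof of Lemma 7.* Fix integers $T>t\ge s+h+2$, a rational $\varepsilon>0$ and a sign $\sigma=\pm1$. Write $z=\tau-s$, and put

$$\Phi(z)=F_j(z)-\frac{\sigma}{\varepsilon}(z+s-t)\,C_j(z),\qquad b=b_j,\qquad c=\frac{\sigma}{\varepsilon}C_j(b).$$

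The function $\Phi$ is slow over $\mathcal A_s$. By condition 1, $\Phi''(b)=0$, and the tangent of $\Phi$ at $b$ is $-c(\tau-t)$. By condition 2, both $\|\Phi-(z-h)^3/6\|_1$ and $\|c\|$ tend to $0$ as $j\to\infty$.

Apply Lemma 6 to $\Phi''-(z-h)$ and to $(z-h)^3/6-\Phi$. We obtain functions $Z_1,Z_2$, with masses tending to $0$, such that

$$X_1=(z-h)+Z_1\qquad\text{and}\qquad X_2=-(z-h)^3/6+Z_2$$

equal $\Phi''(z)$ and $-\Phi(z)$, respectively, for $\tau\in[s+1,T]$. Take $j$ so large that

$$\mu(Z_1),\ \mu(Z_2)<e^{-4T},\qquad \|\Phi-(z-h)^3/6\|_1<e^{-T},\qquad \|c\|<1 .$$

*Locating the switch.* For $\tau\le s+1$ we have $z-h\le-1$, and $|Z_1|<1$ by (3). Hence $X_1<0$ there. On $[s+1,T]$, the function $X_1=\Phi''$ is strictly increasing, because $|\Phi'''-1|<1$. It vanishes at $z=b$. Thus $\max(X_1,0)$ is zero for $z\le b$ and equals $\Phi''(z)$ for $z\ge b$.

*Extracting the tangent.* Put

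$$X=I^2\max(X_1,0)+X_2 .$$

For $z\ge b$, this equals

$$\big(\Phi(z)-\Phi(b)-\Phi'(b)(z-b)\big)-\Phi(z)=c(\tau-t).$$

By (2) and (3), both $\mu(X)$ and $|X|$ are bounded by an integer $K\ge1$ that depends only on $T$.

*Erasing the earlier values.* For $\tau\le t-1$ we have $X+K(\tau-t)\le0$. For $\tau\ge t-1$ we have $z\ge h+1\ge b$, so $X+K(\tau-t)=(K+c)(\tau-t)$, where $K+c>0$. Therefore

$$\max\big(X+K(\tau-t),\,0\big)=(K+c)\rho_t\qquad\text{on all of }[0,T].$$

The left-hand side has mass at most $K'=K+8Ke^T$. Multiplying by $\varepsilon$ gives

$$\mu\big((\varepsilon K+\sigma C_j(b))\rho_t\big)\le\varepsilon K' .$$

By condition 3, there is $P\in\mathbb Q[v]$ with $\mu\big((\sigma f-\sigma C_j(b)-P)\rho_t\big)<\varepsilon$. Adding the two functions yields

$$\mu\big((\sigma f-(P-\varepsilon K))\rho_t\big)<\varepsilon(K'+1).$$

Since $K'$ does not depend on $\varepsilon$, this proves $f\in\mathcal A_{s+h+2}$. ∎
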